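# Constructing Evolutionary Trees in an Optimal Number of Rounds of Disjoint Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the experiment model, a rooted evolutionary tree on n species is recovered from error-free experiments, each revealing the tree on three species. We consider experiments performed in rounds, with no species used twice in a round. We give a deterministic algorithm that constructs any tree of degree d in O(d log_d n) rounds, using polynomial computation time. For every d this is optimal among deterministic algorithms up to a constant factor, since Ω(nd log_d n) experiments are needed even sequentially. The same algorithm is therefore asymptotically optimal in the number of rounds, the total number of experiments, and the maximum number of experiments on one species. The best previous parallel algorithm was randomized, was analyzed for binary trees, and used some species n−2 times in one round.

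## 1 Introduction

An evolutionary tree records how a set of species descends from a common ancestor. Only its leaves can be observed, so its branching must be inferred by comparing species. In the *experiment model* of Kannan, Lawler and Warnow [11], an experiment on three species a, b and c returns the rooted tree they induce. The outcome is either ab|c, meaning that the least common ancestor of a and b is below that of all three, or one of the two symmetric outcomes, or the unresolved *fan*. Experiments are assumed to be free of errors. The *degree* of a tree is the largest number of children of a node.

A laboratory has more to economize on than the number of experiments. Experiments take time, so many should run at once. They also occupy or consume material, so no species should be needed too often. In this paper we capture both concerns by counting *rounds*. A round is a set of experiments on pairwise disjoint triples, chosen using the outcomes of earlier rounds.

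The sequential complexity is known. Kannan et al. [11] construct binary trees with O(n log n) experiments; see also Emamjomeh-Zadeh and Kempe [10]. Lingas, Olsson and Östlin [12] handle degree d in time O(nd log n). Brodal, Fagerberg, Pedersen and Östlin [6] prove that the deterministic complexity is Θ(nd log_d n). Their algorithm inserts one species at a time, repeatedly testing against the same reference species at the top of a separator tree. Afshar, Goodrich, Matias and Osegueda [2] give a randomized parallel algorithm for binary trees, which with high probability uses O(n log n) experiments in O(log n) batches. These batches are far from disjoint: the first tests two pivots against all other species.

We show that the sequential bound of [6] can be attained with the greatest possible parallelism. We present a deterministic algorithm that constructs a tree of degree d in O(d log_d n) rounds. A round contains at most n/3 experiments, so no deterministic algorithm is asymptotically faster. In particular, every species takes part in only O(d log_d n) experiments. If a species may instead be used L times in a batch, where d^C ≤ L ≤ n for an absolute constant C, we obtain the tight deterministic bound of Θ(log_L n) batches. The constants in our bounds are very large. The computation between rounds is polynomial, and we do not optimize it.

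For caterpillar trees the problem amounts to sorting. Sorting in O(log n) rounds of disjoint comparisons is achieved by the network of Ajtai, Komlós and Szemerédi [3]. Parallel algorithms such as Cole's [7] do not directly give this, because they copy elements. Afshani et al. [1] discuss this distinction and call the maximum number of comparisons per element the *fragile complexity*. Our theorem extends the logarithmic round bound from linear orders to trees. The algorithm is adaptive, and it uses neither the network of [3] nor expanders.

The central idea is to relax the output of a square-root recursion, in the style of Valiant [15]. A recursive call returns a *small number* of correct trees that together cover its species. Species whose position is hard to certify can then be put in another tree at almost no cost in rounds. Only at the end are the trees united. Several supporting ideas come from earlier work. We search with separator trees as in [6], and divide species around a skeleton as [2] does for two pivots. Lemma 1 combines the group merging of Devanny, Goodrich and Jetviroj [8] with pruning in the spirit of Misra and Gries [13]. Lemma 2 uses sampling by merging and halving, as in Munro and Paterson [14]. Section 5 adapts Batcher's odd-even merge [5], using a decomposition related to the tree-partitions of Ding and Oporowski [9].

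The paper proceeds as follows. Section 2 introduces places and skeletons. Section 3 gives an algorithm that is optimal apart from an additive polylogarithmic term. Sections 4 and 5 show how to split and merge trees. Section 6 combines these tools, and Section 7 gives the matching lower bounds.

## 2 Places and Skeletons

In this section we fix notation and collect elementary facts. Let T be the unknown tree, and let d, with 2 ≤ d ≤ n, bound its degree. We write u ≤ v if u is v or a descendant of v, and lca for least common ancestor.

For a set S of species, T[S] is the induced tree without unary nodes. Its nodes are identified with nodes of T. We call S *solved* once the algorithm has deduced T[S], or equivalently the outcomes of all triples in S. A *leaf order* of S is the left-to-right order in a drawing of T[S]. The species of S below any node of T form an interval of this order.

The *load* of a batch of experiments is the largest number of them containing one species. Greedy coloring gives the following.

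**Fact 1.** *A batch of load r can be performed in 3r rounds.*

Thus s species can be solved by brute force in O(s²) rounds. Also, algorithms on several sets can run concurrently with slowdown 3r if every species is in at most r of the sets.

**Definition 1.** Let Z be a set of species, called the *skeleton*, and add an edge above the root of T[Z]. The *places* of Z are the edges and internal nodes of this tree. A species x ∉ Z *lies at* the place where it is attached in T[Z∪{x}]. The empty skeleton has a single place. The species of a given set that lie at one place form a *bucket*.

A nonempty Z has at most 3|Z| places. Joining each internal node to its incident edges gives a tree Π(Z) on the places, rooted at the top edge.

**Fact 2.** *Adding a species to Z replaces its place by a connected set of at most four places, and changes no other place. Hence, for Y ⊆ Z, the tree Π(Y) arises from Π(Z) by contracting connected sets. The contraction π_Y is determined by T[Z], and it maps the place of a species in Z to its place in Y.*

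The species at an edge with lower end w are those of a subtree of T with the subtree of w removed. The species at a node v are those below the children of v in T that contain no member of Z. Let y be a species not lying at the place p, possibly a member of Z. We say that y is *below p* if y ≤ w in the first case, and y ≤ v in the second. These descriptions give the next fact.

**Fact 3.**

1. *If no two of three species lie at the same place, their outcome is determined by T[Z] and their places.*
2. *Let a and a′ lie at p, and let y not lie at p. If y is not below p, the outcome is aa′|y. For all y below p, the outcome is the same.*

Consequently, if Z is solved, a set with known places is solved once we know T[B∪{y}] for each of its buckets B and one species y below the place of B. If the set has no species below that place, T[B] suffices.

Fix a leaf order of a solved set Z. The *anchors* of an internal node v are the members of the consecutive pairs whose lca is v. There are at most 2d of them, including one below each child, and each species is an anchor of at most two nodes. Solving x together with the anchors of v tells whether x lies at v, and if not, which component of Π(Z)−v contains its place.

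## 3 Constructing Small Trees

In this section we solve m species in O(d log_d m + log⁵ m) rounds. We first show how to find the large subtrees at a node, and then how to sample deterministically.

**Lemma 1.** *Let Y be a set of m species below a node u, divided into unknown classes by the children of u. Suppose each x ∈ Y has a known partner x′ ∈ Y with lca(x,x′) = u, and no species is the partner of more than eight others. For 1 ≤ s ≤ m, all classes of size at least s can be found in O(m/s + log m) rounds.*

*Proof.* A species y ≠ x′ is in the class of x exactly when the outcome is xy|x′. So a batch of equivalence tests of load r takes O(r) rounds. If s < 8, we test all pairs.

Otherwise choose t with 2^t ≤ s/8 < 2^{t+1}. Divide Y into 2^t blocks of size at most 17m/s, and test all pairs within each block. This is level 0. At level i there are 2^{t−i} blocks. Each holds *groups* of equivalent species, at most one group per class, and we drop all groups smaller than (3/2)^i. To reach the next level, pair up the blocks, test every group against every group of the other block, and unite equivalent groups.

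A block at level i has at most 17(m/s)(4/3)^i groups. Spreading the tests of a group over its members gives load at most 1 + 17(m/s)(8/9)^i. These loads sum to O(m/s + log m).

Each class loses at most Σ_i 2^{t−i}(3/2)^i ≤ s/2 members. Hence every class of size at least s has a final group of size at least s/2. There are at most 2m/s final groups that large. We test all of Y against each of them, with total load O(m/s). □

For a set B, let w_B(v) be the fraction of B below the node v.

**Lemma 2.** *A sufficiently large set S of m species can be partitioned, in O(log³ m) rounds, into solved blocks B of size Θ(log m) such that |w_B(v) − w_S(v)| ≤ 0.02 for every node v of T.*

*Proof.* For a large constant K, choose j with K log m ≤ m/2^j < 2K log m. Form 2^j blocks of size ⌊m/2^j⌋, indexed by strings of j bits. For i = 1,…,j, pair the blocks differing in bit i. Solve each union by brute force, and deal its species alternately to the two blocks in a leaf order.

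The species below v form an interval. So each new block contains the average of the two old counts of such species, with error at most 1/2. Exact averaging in all j coordinates would equalize the counts, and averaging does not increase the maximum error. The final error is thus at most j/2.

Give each leftover species to a different block, and solve the blocks again. Then |w_B(v) − w_S(v)| ≤ (j/2+2)/|B| ≤ 0.02. □

**Theorem 1.** *Any m species can be solved in O(d log_d m + log⁵ m) rounds.*

*Proof.* We describe one level of a recursion on a set S. Sets of constant size are solved by brute force.

Apply Lemma 2. For each block B, let u_B be the lowest node with w_B(u_B) ≥ 0.6. It is the lca of a known pair in B. Since w_S(u_B) ≥ 0.58, all the u_B lie on one path from the root. Let u be the highest of them. Each child of u has less than 0.62|S| species of S below it.

Give x ∈ B the *key* lca(x,u_B). The keys lie on the same path, and two keys are compared by solving at most six species. Sort them with Batcher's network [5], and compare neighbors to detect ties. Each layer has load O(log m), so this takes O(log³ m) rounds.

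The node u occurs as a key, and x ≤ u exactly when the key of x is at most u. We therefore know the set S_u of species below u. We also know, in order, the nonempty sets Y_v of species with key v > u. We start recursing on the sets Y_v at once. If |S_u| ≤ 0.8|S|, we also recurse on S_u.

Suppose instead that |S_u| > 0.8|S|. For every block B we have w_B(u) ≥ 0.78, while w_B ≤ 0.64 at each child of u. So u is the root of the known tree T[B∩S_u], and each of its species has at least 0.14|B| possible partners in B. Always choosing a least used partner uses none more than eight times. Apply Lemma 1 to S_u, with s running downwards through the powers of two from |S_u|, until a class is found. For the final s, this costs O(|S_u|/s + log² m) rounds in total. Recurse on each class of size at least s, and on the remainder R of S_u.

When the recursive calls finish, it only remains to learn whether the root of T[Y_v] is v, and whether the root of T[R] is u. For each such set of at least two species, take a pair whose lca is its root. Test it with a species of S_u, or for R with a species of a found class. The answer is yes exactly for a fan. Since |S_u| > |S|/2, these experiments can be chosen with constant load.

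The recursive calls use disjoint sets and proceed independently. It therefore suffices to bound the cost along one chain of calls. Call a level of the chain *heavy* if it uses Lemma 1 and the chain continues inside S_u. Every other level costs O(log³ m) rounds and shrinks the set by a factor 0.8.

The nodes u of the heavy levels descend weakly in T. Fix one such u. Let X_1 ⊃ … ⊃ X_t be the sets S_u at its heavy levels, and s_1,…,s_t their final thresholds. Every recursive subproblem either lies below one child of the root of its parent problem, or is a union of whole child subtrees of that root. Hence X_{i+1} consists of whole classes of X_i, all smaller than s_i. This gives s_{i+1} ≤ s_i/2. Moreover, all classes of X_i are smaller than 2s_i. Summing a geometric series for each of the at most d classes gives Σ_i |X_i|/s_i ≤ 4d.

Put m_u = |X_1|. Let m′_u be the corresponding number for the next heavy node, or 1 if there is none. That node lies within one child subtree of u, so m′_u ≤ 2s_t and m′_u ≤ (0.62/0.8)m_u. Since also Σ_i |X_i|/s_i ≤ 2m_u/s_t, we get

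Σ_i |X_i|/s_i ≤ 4 min{d, m_u/m′_u}.

There are O(log m) heavy nodes, each with O(log m) levels. The ratios m_u/m′_u have product at most m, and min{d,x} ≤ 3 + d log_d x for x ≥ 1. The displayed terms thus sum to O(d log_d m + log m). All other costs are O(log³ m) for each of O(log² m) levels. □

**Definition 2.** A *step* solves a family of sets, each of at most d^c species, such that every species is in at most c of the sets. Here c is a sufficiently large absolute constant.

By Theorem 1 and Fact 1, a step takes O(d) rounds. Steps on disjoint sets of species together form one step. Our remaining task is to construct T in O(log_d n) steps.

## 4 Splitting and Reassembling Trees

In this section we start with a set partitioned into large solved sets, and split it into buckets in very few steps. The speed comes from letting many species of a bucket stand in for each other. Species whose position cannot be certified are *set aside*.

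### 4.1 Choosing Skeletons

**Definition 3.** A *Δ-certificate* for S is a known graph on S, with at most Δ|S| edges, such that the outcome of any three pairwise nonadjacent species is known.

**Lemma 3.** *Let S have a Δ-certificate, and let λ ≥ max{2, 4d ln|S|}, where Δ and λ are positive integers. Without experiments, we can find a solved skeleton Z ⊆ S with |Z| ≤ |S|/(λ²Δ), and set aside at most 3|S|/λ species including Z, so that the others have known places and form buckets of size at most λ³Δ.*

*Proof.* Set aside the at most 2|S|/λ species with at least λΔ neighbors, and start with Z = ∅. We keep Z independent and set aside its members and their neighbors. Then T[Z] and the places of all remaining species are known.

While some bucket Y has size t > λ³Δ, add to Z two nonadjacent species z, z′ ∈ Y such that the remaining species of Y fall into buckets of size at most (1−1/(2d))t. This property can be checked for every pair, so we only need to show that such a pair exists.

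In T[Y], take the lowest node with more than t/2 leaves, and let C be the leaf set of its largest child. Then t/(2d) ≤ |C| ≤ t/2. Choose z ∈ C, and list Y∖C by lca with z, from low to high. Since z has fewer than λΔ ≤ t/4 neighbors, one of the first ⌈t/4⌉ entries is a nonneighbor z′.

Consider the four places of {z,z′}. The edge to z holds only members of C and entries preceding z′, so at most 3t/4 species of Y. The other three places hold no member of C. The places of Z∪{z,z′} refine these four, so the pair is as required.

Charge each iteration equally to the species of Y. A species is charged at most 2d ln|S| ≤ λ/2 times, each time less than 1/(λ³Δ). There are thus at most |S|/(2λ²Δ) iterations. Each adds two species to Z and sets aside at most 2λΔ. □

### 4.2 Comparing Buckets

The next lemma goes in the other direction. It turns buckets defined by different skeletons into one certificate.

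**Lemma 4.** *Let S be the union of at most G disjoint sets, each divided into buckets with known places in a solved skeleton of its own. Suppose there are at most N buckets in total, each of size between N³ and b. Then one step yields a 4d²Gb-certificate for S.*

*Proof.* By Fact 3, choosing one species from each bucket of the i'th set always induces the same known tree τ_i. We regard the buckets as its leaves. For an internal node ν of τ_i, let t(ν) be the lca in T of all species in buckets below ν. A *probe* of ν is the lca in T of two species from two buckets whose lca in τ_i is ν. Every probe of ν is at most t(ν).

We write ν⁺ for the parent of ν. For each internal node ν other than the root, we claim:

(1) No species of a bucket of τ_i outside the subtree of ν is below t(ν), and t(ν) is strictly below every probe of ν⁺.

Indeed, let y be such a species. For a and a′ in different buckets below ν, we have aa′|y. There are at least two such buckets, so all their species lie below a single child of lca(a,y). Hence t(ν) < lca(a,y). A probe of ν⁺ can be written as lca(x,y), with the bucket of y outside the subtree of ν. Either x can serve as a, or a, x, y form a fan. In both cases the probe equals lca(a,y). This proves (1). In particular, t maps incomparable nodes to incomparable nodes.

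The *cell* of ν is the set of all species below t(ν) but not below t(ν′) for any internal child ν′ of ν. By (1), it contains every bucket that is a child of ν. It contains nothing below t(ν′) unless ν′ is ν or an ancestor of ν. Thus the cells of one tree are disjoint. Cells have the following property.

(2) If the bucket A is a child of ν, and y and z are outside the cell of ν, then the outcome on a, y, z is the same for all a ∈ A.

If neither y nor z is below t(ν), this is immediate. If only y is, the outcome is ay|z, and symmetrically for z. If both are below the same t(ν′), for an internal child ν′, it is yz|a. Otherwise they are below t(ν′) and t(ν″) for different internal children. Replacing them by species from buckets below ν′ and ν″ preserves the outcome, which is then a fan by the definition of τ_i.

We now describe the step. For every three buckets, we solve one species from each. For every two internal nodes in different trees, we solve four species to compare a probe of one with a probe of the other. There are at most N³ tests, each taking at most one species from a bucket. So all tests can use disjoint species.

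Let ν and μ be internal nonroot nodes of different trees. Call them *separated* if the tests show one of the following.

- (a) A probe of ν⁺ is incomparable with a probe of μ⁺.
- (b) A probe of ν⁺ is at most a probe of an internal grandchild μ′ of μ⁺, or the same holds with ν and μ exchanged.

Separated nodes have disjoint cells. In case (a), t(ν) and t(μ) are incomparable by (1). In case (b), t(ν) < t(μ′), and μ′ is neither μ nor an ancestor of μ.

Suppose ν and μ are not separated, with μ in τ_j. Since (a) fails, t(ν⁺) and t(μ⁺) are comparable. Say t(ν⁺) ≤ t(μ⁺), and direct the pair from ν to μ. Let μ* be the lowest internal node of τ_j with t(ν⁺) ≤ t(μ*). If μ* were three or more levels below μ⁺, then (1) would give (b) for the grandchild of μ⁺ on the path to μ*. So μ⁺ is μ*, its parent or its grandparent. Since μ* depends only on ν and j, at most 3dG pairs are directed out of ν.

Let the *owner* of a species be the parent of its bucket. A node owns at most db species. At most Gdb species have a root as owner or have no owner, and we join these to all of S. We join two other species if they have the same owner, or if their owners are in different trees and are not separated. The number of edges is at most

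(Gdb + db + 3d²Gb)|S| ≤ 4d²Gb|S|.

Three pairwise nonadjacent species have owners with disjoint cells. Applying (2) three times shows that their outcome is the one observed for their three buckets. □

### 4.3 Splitting and Reassembling

To reassemble buckets we must find where one is attached to another. Many interchangeable species make this search fast.

**Lemma 5.** *Let A be solved, and let g ≥ 2 other species be known to lie at a common place of A. This place can be found in O(1 + log_g|A|) steps, each using every species at most twice.*

*Proof.* Recursively removing centroids gives a separator tree of height at most log|A| on the internal nodes of T[A]; see [6]. The top ⌊log g⌋ levels of the current separator subtree contain fewer than g nodes. Solve the anchors of each of these nodes together with a different one of the g species. The answers either identify the place or advance the search by ⌊log g⌋ levels. □

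**Theorem 2.** *Let h and σ ≥ 16dh² be positive integers, and let G = σ^{8h}. Suppose S is partitioned into at most Q solved sets, where QG^{18} ≤ |S| ≤ G^h. In at most h steps, S can be partitioned into parts of size at most |S|/σ with the following property. If each part is later partitioned into at most q ≤ G solved sets, then O(h) further steps partition S into at most 2q solved sets.*

*Proof.* Put λ = σ², so that G = λ^{4h}. Then λ ≥ 4d², and 4d ln|S| ≤ 16dh² ln λ ≤ 16dh²σ ≤ λ. Put Δ_i = G^{14}(λ⁴G)^i.

Cut the solved sets into pieces of exactly G^{17} species, setting aside at most QG^{17} ≤ |S|/G species. These n_0 pieces, with empty graphs as certificates, form level 0. At level i we have disjoint sets of at most G^{17+i} species, each with a Δ_i-certificate.

Apply Lemma 3 to each set at level i. This gives at most G³ buckets per set, each of size at most λ³Δ_i. Set aside all buckets smaller than G^{12}. If there is more than one set, group the sets G at a time, the last group possibly being smaller, and apply Lemma 4 with N = G⁴. Since 4d²Gλ³Δ_i ≤ Δ_{i+1}, the unions form level i+1.

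A single set remains at level k = ⌈log_G n_0⌉ ≤ h−17. We have G^k ≤ Gn_0 ≤ |S|/G^{16}, so its buckets have size at most

λ^{4k+3} G^{14+k} ≤ |S|/G.

At each level the small buckets contain at most n_0G^{15} ≤ |S|/G² species. The set D of all species set aside therefore satisfies

|D| ≤ |S|/G + (k+1)(3|S|/λ + |S|/G²) ≤ 4h|S|/λ ≤ |S|/σ.

The parts are D and the final buckets.

Now let each part be partitioned into at most q solved sets. Consider a solved set A in a final bucket B. If another final bucket B′ is below the place of B, then all species of B′ lie at a common place of A, by Fact 3. We find this place by Lemma 5, using G species of B′. There are at most G⁴ searches, and buckets have at least G^{12} species. So no species needs to search twice, and all searches run together in O(h) steps.

By Fact 3, for every j the union of the j'th solved sets of the final buckets is now solved. These unions and the solved sets of D form the required partition. □

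## 5 Merging Two Trees

In this section we merge two solved sets without setting any species aside. We first show how to turn approximate places into exact ones.

**Lemma 6.** *Let Z be solved and nonempty. For each x in a set W disjoint from Z, let C(x) be a known connected subset of Π(Z) containing the place of x. Suppose each C(x) has at most Δ places and each place is in at most Δ of these sets, where Δ = O(d³). Then Z∪W can be solved in two steps.*

*Proof.* We divide Π(Z) into regions from the top down, starting with its root as a *top*. The region of a top p consists of p and all descendants that share some C(x) with p. It is connected and has at most Δ² places. The children of its places that are outside the region become new tops.

A *zone* is a region together with its child regions. Zones have d^{O(1)} places, and every place is in at most two zones. Each C(x) is contained in the zone of the region holding its highest place. Indeed, if C(x) leaves that region through a top p, then its whole part below p is in the region of p. Assign x to this zone.

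In the first step, solve for each zone its assigned species together with the anchors of its nodes. This gives the direction of x from every node in C(x). Since C(x) is connected, it determines the place of x.

Each bucket now has at most Δ species. In the second step, solve each bucket together with a member of Z below its place. For a node, use an anchor. For an edge, use its lower end if this is a leaf, and otherwise an anchor of its lower end. By Fact 3, this solves Z∪W. In either step each species is used at most five times. □

**Lemma 7.** *The union of two disjoint solved sets A and B, each of at most d^k species, can be solved in 2k steps.*

*Proof.* This is trivial if k = 0 or one set is empty. Otherwise number the species of A from zero in a leaf order, and let A_i contain those whose number is i modulo d. Define B_i likewise. Recursively solve the d disjoint sets A_i∪B_i in parallel. We finish by applying Lemma 6 with Z = A_0∪B_0.

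The species of A at one place of A_i form at most d intervals free of A_i. So there are at most d² of them. The same holds for B and B_i.

Let x ∈ A_i with i ≠ 0. We know its place α(x) in A_0 and its place in B_i. By Fact 2, the preimage of the latter in Π(B) is connected and has at most 1+3d² places. Let β(x) be the image of this set in Π(B_0), and define

C(x) = π_{A_0}^{−1}(α(x)) ∩ π_{B_0}^{−1}(β(x)) ⊆ Π(Z).

This set contains the place of x. It is connected, being an intersection of subtrees. Define C(x) symmetrically for x ∈ B∖B_0. A place p can be in C(x), for x ∈ A, only if α(x) = π_{A_0}(p). So every place is in at most 2d² of the sets.

To bound |C(x)|, consider the connected set F of places with a given image α in Π(A_0) and a given image β in Π(B_0). It contains at most one node of T[A_0] and at most one of T[B_0]. Any other node in F has exactly two children in T[Z], one containing only species of A_0 and the other only species of B_0. Such a node lies on the path forming the edge α. There cannot be two, as the higher would have a child containing species of both sets.

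Thus F has at most three nodes, and hence at most 3(d+2) places. It follows that |C(x)| ≤ 3(d+2)(1+3d²), and Lemma 6 applies. □

## 6 Algorithm for Constructing Evolutionary Trees

In this section we first cover the species by few solved sets, and then reduce their number to one. The first algorithm has two consecutive recursive phases, each on sets of slightly more than the square root of the input size. It is essential that the work between the phases takes a sublogarithmic number of steps.

**Lemma 8.** *For real ℓ ≥ 1, any set of at most d^ℓ species can be partitioned into at most d^{ℓ^{3/4}} solved sets in O(ℓ) steps.*

*Proof.* If ℓ is at most a sufficiently large absolute constant, one step solves the set. Otherwise put

h = ⌈ℓ^{1/4}⌉,  σ = d^{h²},  G = σ^{8h} = d^{8h³},  ℓ′ = ℓ/2 + 146h³.

Since ℓ is large, σ ≥ 16dh² and ℓ′ ≤ 2ℓ/3. The algorithm has four phases.

1. Divide the species into at most d^{ℓ/2+1} blocks of size at most d^{ℓ/2+1}, and recurse on them with parameter ℓ′. This gives at most Q = d^{ℓ/2+1+h³} solved sets.
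2. Split by Theorem 2, and continue splitting every part with more than d^{ℓ′} species. Each part inherits a partition into at most Q solved sets. Since QG^{18} ≤ d^{ℓ′} and d^ℓ ≤ G^h, the theorem applies. There are at most h² levels of splitting, because σ^{h²} ≥ d^ℓ.
3. Recurse on all final parts with parameter ℓ′.
4. Reassemble the parts from the bottom up by Theorem 2.

Each level of phase 4 at most doubles the number of solved sets per part. For large ℓ, this number never exceeds

2^{h²} d^{(2ℓ/3)^{3/4}} ≤ d^{ℓ^{3/4}} ≤ G.

This justifies the use of Theorem 2 and gives the claimed number of solved sets.

Phases 2 and 4 take O(h³) steps. The bound P(ℓ) on the number of steps therefore satisfies P(ℓ) ≤ 2P(ℓ′) + O(ℓ^{3/4}), where 2ℓ′ = ℓ + O(ℓ^{3/4}). Hence

1 + P(ℓ)/ℓ ≤ (1 + O(ℓ^{−1/4})) (1 + P(ℓ′)/ℓ′).

The parameters decrease geometrically down to a constant, so the values ℓ^{−1/4} along the recursion have bounded sum. The product of the factors is bounded, and P(ℓ) = O(ℓ). □

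**Lemma 9.** *Any n ≥ d species can be solved in O(log_d n) steps.*

*Proof.* Let ℓ = log_d n. If ℓ is at most a sufficiently large absolute constant, use one step. Otherwise apply Lemma 8, obtaining at most Q = n^{ℓ^{−1/4}} solved sets.

Take h = 20, σ = ⌈n^{1/3200}⌉ and G = σ^{160}. Then n ≤ G^{20} and G^{18} = O(n^{0.9}). For large ℓ we have QG^{18} ≤ n and σ ≥ 16dh². Split by Theorem 2, and solve all parts recursively in parallel. Reassembling with q = 1 gives at most two solved sets, which we merge by Lemma 7.

The number of steps satisfies E(ℓ) ≤ E((1−1/3200)ℓ) + O(ℓ). Hence E(ℓ) = O(ℓ). □

**Theorem 3.** *An evolutionary tree of degree d on n species can be constructed deterministically in O(d log_d n) rounds of disjoint error-free experiments, using polynomial computation time. The degree need not be known in advance.*

*Proof.* For known d, combine Lemma 9 with the bound of O(d) rounds per step. The choices made above are explicit or involve a search over pairs of species, so the computation is polynomial.

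The degree bound is used to bound sizes and to guarantee that the required choices exist. It is never used to deduce an outcome. For unknown d we can therefore try the bounds D = 2, 4, 8, …, capped at n. We abandon a run when a required choice is unavailable, or a size or round bound is exceeded. A completed run is correct, and the first run with D ≥ d completes. The total number of rounds is O(log n · Σ_{1≤i≤⌈log d⌉} 2^i/i) = O(d log_d n). □

## 7 Lower Bound Analysis

In this section we derive optimality from two known results. Brodal et al. [6, Theorem 4] prove that deterministically constructing a tree of degree at most d requires Ω(nd log_d n) experiments in the worst case. Azar and Vishkin [4] prove that deterministic sorting with p ≥ n comparisons per batch requires Ω(log n / log(1+p/n)) batches.

**Theorem 4.** *Let 2 ≤ d ≤ n. For deterministic algorithms using error-free experiments, the worst-case complexity of constructing a tree of degree at most d on n species is as follows.*

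1. *The number of rounds of disjoint experiments is Θ(d log_d n).*
2. *The maximum number of experiments on one species is Θ(d log_d n).*
3. *For an absolute constant C and d^C ≤ L ≤ n, the number of batches of load L is Θ(log_L n).*

*Proof.* Theorem 3 gives the upper bounds in 1 and 2. If every species is used at most r times, there are at most rn/3 experiments. The lower bounds thus follow from [6].

For 3, let D be the largest integer with cD^{2c} ≤ L, where c is the constant of Definition 2. For large C we have D ≥ d and log D = Ω(log L). Run Lemma 9 with degree bound D. By brute force, each step is one batch of load at most L, so O(log_L n) batches suffice.

For the lower bound, represent a linear order by the caterpillar in which ab|c holds exactly when c is the largest of the three. An experiment is simulated by three simultaneous comparisons, so a batch of load L needs at most nL comparisons. The caterpillar determines the order up to one further comparison. By [4], Ω(log_L n) batches are necessary. □

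## References

[1] P. Afshani, R. Fagerberg, D. Hammer, R. Jacob, I. Kostitsyna, U. Meyer, M. Penschuck and N. Sitchinava. Fragile complexity of comparison-based algorithms. *Proc. ESA*, 2019. arXiv:1901.02857.

[2] R. Afshar, M. T. Goodrich, P. Matias and M. C. Osegueda. Reconstructing biological and digital phylogenetic trees in parallel. *Proc. ESA*, 2020. arXiv:2006.15259.

[3] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in c log n parallel steps. *Combinatorica* 3, 1983.

[4] Y. Azar and U. Vishkin. Tight comparison bounds on the complexity of parallel sorting. *SIAM J. Comput.* 16, 1987.

[5] K. E. Batcher. Sorting networks and their applications. *Proc. AFIPS Spring Joint Computer Conference*, 1968.

[6] G. S. Brodal, R. Fagerberg, C. N. S. Pedersen and A. Östlin. The complexity of constructing evolutionary trees using experiments. *Proc. ICALP*, 2001. Theorem numbers refer to the full version.

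[7] R. Cole. Parallel merge sort. *SIAM J. Comput.* 17, 1988.

[8] W. E. Devanny, M. T. Goodrich and K. Jetviroj. Parallel equivalence class sorting: algorithms, lower bounds, and distribution-based analysis. *Proc. SPAA*, 2016. arXiv:1605.03643.

[9] G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *J. Graph Theory* 20, 1995.

[10] E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. *Proc. SODA*, 2018. arXiv:1708.00149.

[11] S. K. Kannan, E. L. Lawler and T. J. Warnow. Determining the evolutionary tree using experiments. *J. Algorithms* 21, 1996.

[12] A. Lingas, H. Olsson and A. Östlin. Efficient merging and construction of evolutionary trees. *J. Algorithms* 41, 2001.

[13] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Program.* 2, 1982.

[14] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12, 1980.

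[15] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.
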